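# Payoff-proportional learning converges in every two-person nonnegative game

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

In Peng's learning model, each player keeps a running average of mixed strategies proportional to expected payoffs. Peng's main theorem states that the averages converge in two-person games with strictly positive payoffs. We remove positivity. From every start at which the rule is defined, it converges to a payoff proportional equilibrium in every two-person nonnegative game, where a zero payoff vector counts as proportional to any strategy. The same holds for any number of players on a ring, each affected only by the next. It also holds almost surely when players observe only sampled actions.

When the actions that the process can reach support an equilibrium with nonzero payoff vectors, we determine the support of the limit and the exact order of the weight of every action. The error is then either polynomially small or of order exactly $1/\log t$. A three-person game shows that the ring assumption cannot simply be dropped.

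## 2 Introduction

A simple model of bounded rationality lets a player choose each action with probability proportional to its expected payoff. The resulting equilibrium is a form of quantal response equilibrium [4]. Peng [1] calls it a payoff proportional equilibrium (PPE) and proposes a learning rule for it. The rule is defined for nonnegative games, but the convergence theorem [1, Theorem 2] requires two players and positive matrices, and it gives no rate. It builds on Tang and Zhang [2], who prove convergence of the iteration without averaging for positive matrices. Gautier and Tudisco [3] treat multilinear iterations under a contraction condition.

Zero payoffs change the problem. Equilibria may form a continuum, the iteration without averaging may cycle, and the denominators in the rule may tend to zero. We prove that the learning rule converges nevertheless, in all nonnegative ring games (Theorem 2). No irreducibility or genericity is assumed.

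With sampled actions, the rule is a version of stochastic fictitious play [5]. The global convergence theorems of Hofbauer and Sandholm [6] concern additively perturbed payoffs and special classes, such as zero-sum, potential and supermodular games. Funai [7] gives sufficient conditions for a different rule, which accumulates foregone payoffs, to reach a payoff proportional profile.

The closest probabilistic results concern urns. Zhang [8] proves convergence, with rates, for one reducible urn whose mean matrix has a positive right Perron vector. Janson [9] finds the growth of every colour in one triangular urn, and the exponents in our Theorem 3 have the same form as his. Aletti and Ghiglietti [10] study interacting urns under a balance assumption. Our process consists of several unbalanced urns, each with its own state-dependent normalization, so the single time change that turns one urn into a branching process is not available. We instead divide by the solution of a scalar system driven by the same normalizing factors.

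Section 3 gives the model and Section 4 proves convergence. Section 5 works out examples. Section 6 describes the limit and the rate. Section 7 treats other networks and gives a counterexample, and Section 8 concludes.

## 3 Learning Model

### 3.1 Definition

**3.1.1** *A nonnegative game has $n\ge2$ players, disjoint finite action sets $S_1,\dots,S_n$, and payoff functions $u_i\ge0$. For a mixed profile $x$, the vector $U_i(x)\in\mathbb R^{S_i}$ lists the expected payoffs of the actions of player $i$ against $x_{-i}$.*

**3.1.2** *A ring game is a nonnegative game in which $u_i$ depends only on the actions of players $i$ and $i+1$, with indices modulo $n$. Thus*
$$U_i(x)=A_ix_{i+1},\qquad A_i\ge0 .$$

Every two-person nonnegative game is a ring game.

Subscripts $i,j$ select the block of a player, and subscripts $k,l$ select the coordinate of an action. We write $|\cdot|$ for the $\ell^1$ norm.

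### 3.2 Learning model

Put $F_i(x)=U_i(x)/|U_i(x)|$. A starting profile $x(0)$ is *admissible* if $U_i(x(0))\ne0$ for all $i$. A *learning process* is given by
$$Z(0)=x(0),\qquad Z_i(t+1)=Z_i(t)+\xi_i(t+1),\qquad x(t)=\frac{Z(t)}{t+1},$$
where the $\xi_i(t)$ are probability vectors adapted to a filtration $(\mathcal F_t)$, and
$$E[\xi_i(t+1)\mid\mathcal F_t]=F_i(x(t)).$$
Supports never shrink, so an admissible start defines the process for all $t$. There are two main cases.

- In the *exact process*, $\xi_i(t+1)=F_i(x(t))$. This is the rule of [1].
- In the *sampled process*, player $i$ draws an action from $F_i(x(t))$, and $\xi_i(t+1)$ is its indicator vector.

### 3.3 Comments

(1) Zero payoffs cannot be removed by adding a constant, since this changes both the rule and its equilibria.

(2) After Lemma 1, our arguments concern one sample path. Constants, including those in $O(\cdot)$ and $\asymp$, may depend on the path. The letters $c,C$ denote positive finite constants that may change from line to line.

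(3) We often use the Stolz–Cesàro theorem: if $u,v\ge0$, $\sum v(t)=\infty$ and $u(t)/v(t)\to\ell\in[0,\infty]$, then the ratio of the partial sums also tends to $\ell$.

## 4 Convergence Property

**Definition 4.1** *A profile $x$ is a PPE if $U_i(x)=\lambda_ix_i$ with $\lambda_i\ge0$ for every $i$. It is nondegenerate if every $\lambda_i$ is positive.*

The cosine condition in [1] describes the nondegenerate case. Section 5 shows that $\lambda_i=0$ must be allowed once payoffs can vanish.

Define
$$Y(t)=x(0)+\sum_{s<t}F(x(s)).$$
In the exact process $Y=Z$. In general we have the following standard refinement of Lévy's Borel–Cantelli lemma.

**Lemma 1** *Almost surely, for every action $k$ and every $\varepsilon>0$,*
$$Z_k(t)-Y_k(t)=O\big((1+Y_k(t))^{1/2+\varepsilon}\big),$$
*and $\xi_k(t+1)=0$ whenever $F_k(x(t))=0$.*

**Proof:** The second claim holds because $\xi_k\ge0$. For the first, the numbers $b_s=(1+Y_k(s+1))^{1/2+\varepsilon}$ are nondecreasing and $\mathcal F_s$-measurable. The conditional variance of $\xi_k(s+1)$ is at most $F_k(x(s))=Y_k(s+1)-Y_k(s)$. Hence the martingale with increments $(\xi_k(s+1)-F_k(x(s)))/b_s$ has second moment at most $\int_0^\infty(1+y)^{-1-2\varepsilon}dy$, and is almost surely bounded. Summation by parts gives the claim. □

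The next statement extends [1, Theorem 1(1)].

**Theorem 1** *In any nonnegative game, almost surely, if a learning process converges then its limit is a PPE.*

**Proof:** Let $x(t)\to x^*$. If $U_i(x^*)=0$, take $\lambda_i=0$. Otherwise $F_i$ is continuous at $x^*$, and Lemma 1 gives $x_i^*=\lim Y_i(t)/(t+1)=F_i(x^*)$. □

**Definition 4.2** *The graph of a square matrix $N\ge0$ has an arrow $k\to l$ when $N_{kl}>0$. Its classes are its strongly connected components. The radius of a class is the spectral radius of the corresponding principal submatrix. A set of vertices is closed if no arrow leaves it.*

The spectral radius of $N$ is the largest radius of a class. It is zero exactly when the graph has no cycle.

**Lemma 2** *Let $N\ge0$ have spectral radius $\mu>0$.*

- *(Perron–Frobenius [11]) There is a nonzero $h\ge0$ with $Nh=\mu h$. If $N$ is irreducible, it has a strictly positive left eigenvector for $\mu$.*
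- *(Rothblum [12]) The size of the largest Jordan block for $\mu$ equals the largest number of classes of radius $\mu$ met by one path.*

**Theorem 2** *In every ring game, every learning process with an admissible start converges almost surely to a PPE. In particular, this holds in every two-person nonnegative game.*

**Proof:** Let $M$ be the matrix on $S=\bigcup S_i$ whose $(i,i+1)$ block is $A_i$ and whose other blocks vanish. Call an action *live* if a path, possibly of length zero, leads from it to the support of $x(0)$. By induction on $t$, all other actions keep weight zero and expected payoff zero. We delete them. From now on $S$, $S_i$, $A_i$ and $M$ refer to live actions only. Then
$$Y_i(t+1)=Y_i(t)+a_i(t)A_iZ_{i+1}(t),\qquad a_i(t)=\frac1{|A_iZ_{i+1}(t)|}\ge\frac c{t+1}.\tag{1}$$

A *sink* is an action with no outgoing arrow. For a sink, $Z_k(t)=Y_k(t)=x_k(0)>0$. If $k\to l$ and $Z_l$ is eventually positive, then $Y_k\to\infty$ by (1), and $Z_k\sim Y_k$ by Lemma 1. Induction on the distance to the support of $x(0)$ shows that all $Z_k$ are eventually positive. Therefore $Y_k\to\infty$ unless $k$ is a sink, and for all $k$,
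$$Z_k\sim Y_k,\qquad Z_k-Y_k=O(Y_k^{1/2+\varepsilon}).\tag{2}$$

We attach the following data to the graph of $M$.

- $D(k)$ is the set of actions reachable from $k$, including $k$.
- $\rho_k$ is the largest radius of a class in $D(k)$.
- $d_k+1$ is the largest number of classes of radius $\rho_k$ met by a path starting at $k$.
- $\rho=\max_k\rho_k$ is the spectral radius of $M$, and $d=\max\{d_k:\rho_k=\rho\}$.

We begin with the simpler case, in which no cycle is involved. Define
$$c_{i,0}(t)=1,\qquad c_{i,m+1}(t)=\sum_{s<t}a_i(s)c_{i+1,m}(s).$$
By (1), $c_{i,1}\to\infty$. Induction and Stolz–Cesàro give
$$c_{i,m+1}(t)/c_{i,m}(t)\to\infty\qquad(m\ge0).\tag{3}$$

**Lemma 3** *If $k\in S_i$ and $\rho_k=0$, then $Z_k(t)\sim (M^{d_k}x(0))_k\,c_{i,d_k}(t)$, and the coefficient is positive.*

**Proof:** Here $d_k$ is the length of the longest path from $k$. We use induction on $d_k$, the case of a sink being clear. By (3), the dominant terms in $\sum_lM_{kl}Z_l$ are those with $d_l=d_k-1$. For the other successors $l$ of $k$ we have $(M^{d_k-1}x(0))_l=0$. Hence
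$$(MZ)_k\sim(M^{d_k}x(0))_k\,c_{i+1,d_k-1},$$
with a positive coefficient. Sum (1) and use (2). □

If $\rho=0$, Lemma 3 and (3) show that
$$x_i(t)\to\frac{(M^{m_i}x(0))_i}{|(M^{m_i}x(0))_i|},\qquad m_i=\max_{k\in S_i}d_k.\tag{4}$$
With Theorem 1, this settles the case $\rho=0$.

Assume now that $\rho>0$. We first show that the denominators stay away from zero. The idea of intersecting the ranges of matrix powers goes back to Pullman [13].

**Lemma 4** *For every player, $a_i(t)\asymp1/t$.*

**Proof:** Let $P_{i,m}=A_iA_{i+1}\cdots A_{i+m-1}$, with $P_{i,0}=I$. Put
$$V_{i,0}=Z_i,\qquad V_{i,m+1}(t)=\sum_{s<t}a_i(s)V_{i+1,m}(s).$$
For each fixed $p$ we have, coordinate by coordinate,
$$Z_i(t)\sim\sum_{m<p}c_{i,m}(t)P_{i,m}x_{i+m}(0)+P_{i,p}V_{i,p}(t).\tag{5}$$
This is trivial for $p=0$. To pass to $p+1$, insert (5) for player $i+1$ into (1), sum over time, and use (2). At a sink both sides equal $x_k(0)$. At any other action the sum diverges, so Stolz–Cesàro applies.

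All coordinates of $Z$ are eventually bounded below. By induction, every coordinate of $V_{i,p}$ is eventually at least a positive multiple of $c_{i,p}$. Also $P_{i,p}\neq0$, because a cycle of $M$ visits every player. By (3), the last term of (5) dominates in norm, and so
$$Z_i=P_{i,p}V_{i,p}+o(|Z_i|).$$

Take $p=|S|$. Every limit point $v$ of $x_i(t)$, extended by zeros to $S$, lies in the range of $M^p$. The matrix $M$ is injective on that range, so $A_{i-1}v\ne0$. By compactness, $\liminf|A_{i-1}x_i(t)|>0$. □

The next lemma concerns scalar sequences. We write $R_0$ for any term that is $O(t^{-\delta})$ for some $\delta>0$. For $m\ge1$, we write $R_m$ for any term that is $O(\log^{m-1}t)$.

**Lemma 5** *Let $\theta_i(t)\in(0,1)$ satisfy $\theta_i(t)\asymp1/t$. There is a sequence $L(t)\asymp\log t$, depending only on $\theta$, such that $L(t+1)-L(t)$ is a convex combination of the $\theta_i(t)$ and the following holds. Let $|\zeta|\le1$, and let complex sequences satisfy*
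$$w_i(t+1)=(1-\theta_i(t))w_i(t)+\theta_i(t)\big(\zeta w_{i+1}(t)+f_i(t)\big),\qquad i\in\mathbb Z/n.\tag{6}$$

*(a) If $\zeta^n\ne1$ and $f=R_0$, then $w=R_0$.*

*(b) If $\zeta=1$ and $f=R_0$, then $w_i=b+R_0$, with a constant $b$ independent of $i$.*

*(c) If $\zeta=1$, $m\geq 0$ and $f_i=bL^m+R_m$ for all $i$, then $w_i=\frac b{m+1}L^{m+1}+R_{m+1}$.*

*(d) If $\zeta=1$ and $f=O(1/\log t)$, then $w_i-w_j=O(1/\log t)$.*

**Proof:** Let $\Phi_\zeta(t,s)$ be the matrix taking $w(s)$ to $w(t)$ when $f=0$. Consider a walk on $\mathbb Z/n$ that runs through the times $2s-1,\dots,s$. At time $t$ it moves from $j$ to $j+1$ with probability $\theta_j(t)$, and otherwise stays. Let $q_i(m)$ be the probability of exactly $m$ moves when it starts at $i$. Expanding the matrix product gives
$$\Phi_\zeta(2s,s)_{ij}=\sum_{m\equiv j-i\ (\mathrm{mod}\ n)}q_i(m)\zeta^m .$$
There is $\eta>0$ such that, for all large $s$ and $0\le m\le n$,
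$$q_i(m)\ge\binom sm(c/s)^m(1-C/s)^s\ge\eta .$$

Suppose $\zeta^n\ne1$. The terms $m=0$ and $m=n$ belong to the same entry, so
$$\|\Phi_\zeta(2s,s)\|_\infty\le1-\eta\,(2-|1+\zeta^n|)<1 .$$
Each single step has norm at most one. Hence $\|\Phi_\zeta(t,s)\|_\infty\le C(s/t)^\kappa$ for some $\kappa>0$ and all $t\ge s\ge1$. By variation of constants, $\|w(t)\|_\infty$ is at most
$$Ct^{-\kappa}+C\sum_{1\le s<t}(s/t)^\kappa\,\frac{|f(s)|}s.\tag{7}$$
This proves (a).

Now let $\zeta=1$. The matrices $\Phi_1(t,s)$ are stochastic, and all entries of $\Phi_1(2s,s)$ are at least $\eta$ for large $s$. The latter matrix therefore contracts $\operatorname{osc}w=\max|w_i-w_j|$ by a factor at most $1-\eta$. So (7) now bounds $\operatorname{osc}w(t)$. This proves (d). It also gives $\operatorname{osc}w=R_0$ in case (b), and $\operatorname{osc}w=R_{m+1}$ in case (c).

As $t$ grows, the maximum of each column of $\Phi_1(t,s)$ does not increase, its minimum does not decrease, and their difference tends to zero. So all rows converge to one probability vector $\pi(s)$, and $\pi(s)=\pi(s+1)\Phi_1(s+1,s)$. (This is an absolute probability sequence, as in [14].) The average $\bar w(t)=\sum_i\pi_i(t)w_i(t)$ satisfies
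$$\bar w(t+1)-\bar w(t)=\sum_i\pi_i(t+1)\theta_i(t)f_i(t).$$
In case (b), it follows that $\bar w=b+R_0$. Define
$$L(t)=\sum_{s<t}\sum_i\pi_i(s+1)\theta_i(s).$$
In case (c), the increment of $\bar w$ is $bL^m\Delta L+R_m/t$, where $\Delta L=L(t+1)-L(t)$. Since $\Delta L=O(1/t)$, the partial sums of $L^m\Delta L$ equal $L^{m+1}/(m+1)+O(1)$. Finally $|w_i-\bar w|\le\operatorname{osc}w$, which gives (b) and (c). □

For $\mu>0$, define a reference solution by
$$r_i(0)=1,\qquad r_i(t+1)=r_i(t)+\mu\,a_i(t)\,r_{i+1}(t).\tag{8}$$
Let $s=\lfloor t/2\rfloor$ be large. By Lemma 4, each entry of the matrix taking $r(s)$ to $r(t)$ is at most $(1+C/s)^{t-s}$, and at least $\binom{t-s}m(c/s)^m$ for some $m<n$. Hence $r_i\asymp r_j$, and
$$\theta_i(t):=1-\frac{r_i(t)}{r_i(t+1)}=\frac{\mu\,a_i(t)\,r_{i+1}(t)}{r_i(t+1)}\asymp\frac1t .$$
In particular $1/r_i=R_0$. Let $L$ be given by Lemma 5. On our sample path, $r$, $\theta$ and $L$ depend only on $\mu$.

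**Lemma 6** *Let $D\subseteq S$ be closed, and let the principal submatrix $M_D$ have spectral radius $\mu>0$. There are an integer $m\ge0$ and a vector $h\ge0$ on $D$ such that*
$$Z_k(t)=r_i(t)\big(L(t)^mh_k+R_m\big)\qquad(k\in D\cap S_i).$$
*Moreover $M_Dh=\mu h$, every block $h_i$ is nonzero, and $m$ is smaller than the size of the largest Jordan block of $M_D$ for $\mu$.*

**Proof:** Put $N=M_D/\mu$, and let $N_i$ be its $(i,i+1)$ block. On $D$, set $W_i=Y_i/r_i$ and $\widetilde W_i=Z_i/r_i$. Since $D$ is closed, (1) becomes
$$W_i(t+1)=(1-\theta_i(t))W_i(t)+\theta_i(t)N_i\widetilde W_{i+1}(t).\tag{9}$$

We first show that $|W(t)|=t^{o(1)}$. Fix $\varepsilon\in(0,1)$. By (2), $(1-\varepsilon)W\le\widetilde W\le(1+\varepsilon)W$ for large $t$. For such $t$, (9) gives two implications, with $C$ independent of $\varepsilon$.

- The vector $e=((1+\varepsilon)I-N)^{-1}\mathbf 1$ is positive and satisfies $Ne\le(1+\varepsilon)e$. Thus $W(t)\le be$ implies $W(t+1)\le b(1+C\varepsilon/t)e$.
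- Take a nonzero $e'\ge0$ with $Ne'=e'$. For $b>0$, $W(t)\ge be'$ implies $W(t+1)\ge b(1-C\varepsilon/t)e'$.

Since $W$ is eventually positive and $\varepsilon$ is arbitrary, the claim follows. Now (2) gives
$$\widetilde W_i-W_i=O(|W|^{2/3}r_i^{-1/3})=R_0 .$$

Let $v$ be a generalized left eigenvector of $N$ with eigenvalue $\zeta$, and put $v'=v(N-\zeta I)$. In blocks, $v_iN_i=\zeta v_{i+1}+v'_{i+1}$. So the scalars $w_i=v_iW_i$ satisfy (6) with
$$f_i=v'_{i+1}W_{i+1}+R_0 .$$
Apply Lemma 5, by induction on the least $p$ with $v(N-\zeta I)^p=0$.

- If $\zeta^n\ne1$, then $v_iW_i=R_0$ for all $i$.
- If $\zeta=1$, then either $v_iW_i=R_0$ for all $i$, or there are $b\ne0$ and $m<p$ with $v_iW_i=bL^m+R_m$ for all $i$.

If $\zeta$ is another $n$th root of unity, the vector with blocks $\zeta^iv_i$ is a generalized left eigenvector for $1$. So this case gives the same functionals $W\mapsto v_iW_i$, up to scalar factors. Since generalized eigenvectors span, the functionals in the two cases above span the dual of $\mathbb C^D$.

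Choose a basis among them. They cannot all be $R_0$ along $W(t)$, because $|W|=t^{o(1)}$. Let $m$ be the largest exponent that occurs. Then
$$W=L^mh+R_m,\qquad h\ne0,$$
and the same expansion holds for $\widetilde W$. The bound on $m$ follows from $m<p$, and $h=\lim W/L^m\ge0$.

By (9), the increment of $W_k$ is $\theta_iL^m((Nh-h)_k+o(1))$. If $(Nh-h)_k\ne0$, this would force $|W_k|\asymp L^{m+1}$. Hence $Nh=h$. Finally $h_i=N_ih_{i+1}$, so one zero block would make every block zero. □

Apply Lemma 6 with $D=S$. It gives
$$x_i(t)=\frac{h_i}{|h_i|}+\frac{R_m}{L^m}\longrightarrow\frac{h_i}{|h_i|}.\tag{10}$$
The limit is a PPE by Theorem 1. This completes the proof of Theorem 2. □

## 5 Examples

We give three two-person games, each with a fully mixed start. None is covered by the theorem for positive matrices.

**5.1 A continuum of equilibria.** Let $A_1=A_2=I$. Every profile $(x,x)$ is a PPE. The iteration without averaging exchanges the two starting strategies forever. The exact and sampled processes both converge.

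**5.2 Vanishing payoffs.** Let $A_1=A_2=\begin{pmatrix}0&1\\0&0\end{pmatrix}$. Both players always reinforce the first action, and at the limit both payoff vectors vanish. This game has no nondegenerate PPE, so Theorem 2 needs the convention in Definition 4.1.

**5.3 Several time scales.** Let
$$A_1=\begin{pmatrix}1&1&0&0\\0&1&0&0\\0&0&1/4&0\\0&0&0&0\end{pmatrix},\qquad A_2=I .$$
Both players choosing action 1 is a nondegenerate PPE, and so is both choosing action 3. Here $\rho=1$ and $d=1$. Theorem 3 below gives the following orders, for both the exact and the sampled process.

| Action | $\rho_k$ | $d_k$ | Order of $x_k(t)$ |
|---|---|---|---|
| 1, either player | 1 | 1 | $1$ |
| 2, either player | 1 | 0 | $1/\log t$ |
| 3, either player | 1/2 | 0 | $1/\sqrt{t\log t}$ |
| 4, player 2 | 0 | 1 | $(\log t)/t$ |
| 4, player 1 | 0 | 0 | $1/t$ |

## 6 Convergence Point

If a PPE of a ring game is supported on live actions, then $\lambda_1\cdots\lambda_n$ is an eigenvalue of $A_1\cdots A_n$, which is a diagonal block of $M^n$. Therefore
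$$\lambda_1\cdots\lambda_n\le\rho^n.\tag{11}$$
When $\rho=0$, no such PPE is nondegenerate. The limit is then the deterministic profile (4), and we do not claim a rate. When $\rho>0$, we can say much more. Put
$$\beta=1-\frac1\rho\max\{\operatorname{Re}\zeta:\ \zeta\ne\rho\text{ is an eigenvalue of }M\}>0 .$$

**Theorem 3** *Consider a learning process in a ring game, with an admissible start and $\rho>0$. Let $x^*$ be its limit. The following hold almost surely.*

*(1) The PPE $x^*$ is nondegenerate and attains equality in (11).*

*(2) For every live action $k$ there is $C_k\in(0,\infty)$, possibly random, with*
$$x_k(t)\sim C_k\,t^{\rho_k/\rho-1}(\log t)^{d_k-d\rho_k/\rho}.$$
*In particular, $x_k^*>0$ if and only if $\rho_k=\rho$ and $d_k=d$.*

*(3) If $d\ge1$, then $|x(t)-x^*|\asymp1/\log t$.*

*(4) If $d=0$, then $|x(t)-x^*|=O(t^{-\delta})$ for every $0<\delta<\min(\beta,1/2)$. For the exact process this holds for every $0<\delta<\beta$.*

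For positive matrices $M$ is irreducible, so $d=0$. Part (4) thus also supplies a rate in the setting of [1].

**Proof:** Let $h$ and $m$ be as in (10). Since $A_ih_{i+1}=\rho h_i$, we have $\lambda_i=\rho|h_i|/|h_{i+1}|$. This proves (1).

*Step 1: the power of the logarithm.* Let $k\in S_i$ have $\mu=\rho_k>0$. Apply Lemma 6 to $D(k)$, and call the resulting exponent and eigenvector $m_k$ and $h'$. By Lemma 2, $m_k\le d_k$.

If a nonnegative eigenvector vanishes at an action, it vanishes at every action reachable from it. Hence $h'_k>0$, and
$$Z_k\sim h'_k\,r_iL^{m_k}.$$
If $l\in D(k)$ and $\rho_l=\mu$, the same $r$ and $L$ serve for $l$. Thus $m_l\le m_k$, with strict inequality when $h'_l=0$.

Suppose that the class $K$ of $k$ has radius $\mu$. Multiply the equation
$$\mu h'_K=M_Kh'_K+M_{K,\,D(k)\setminus K}\,h'_{D(k)\setminus K}$$
by a positive left Perron vector of $M_K$. This shows that $h'$ vanishes at every successor of $K$ outside $K$, and hence on all of $D(k)\setminus K$.

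Consequently, along any path from an action with $\rho_k=\mu$, the exponent drops by at least one between consecutive classes of radius $\mu$. The exponents are nonnegative, so $m_k\ge d_k$. Thus $m_k=d_k$.

*Step 2: a common clock.* By (10),
$$a_i(t)=\frac{|h_{i+1}|}{\rho\,t\,|h_i|}\big(1+O(1/\log t)\big).$$
Put $g=(a_1\cdots a_n)^{1/n}$ and $\tau(t)=\sum_{s<t}g(s)$. Then $g\sim1/(\rho t)$, and
$$a_i=g\,\frac{|h_{i+1}|}{|h_i|}(1+\varepsilon_i),\qquad \varepsilon_i=O(1/\log t),\qquad\prod_i(1+\varepsilon_i)=1 .$$
The last identity gives $\sum_i\varepsilon_i=O(1/\log^2t)$.

Fix $\mu>0$ and let $r$ solve (8). Put $G=\sum_i|h_i|r_i$ and $w_i=|h_i|r_i/G$. Then
$$\frac{G(t+1)}{G(t)}=1+\mu g+\mu g\sum_i\varepsilon_iw_{i+1},\qquad
w_i(t+1)=\frac{w_i+\mu g\,w_{i+1}}{1+\mu g}+O\Big(\frac1{t\log t}\Big).$$
Lemma 5(d), with all step sizes equal to $\mu g/(1+\mu g)$, gives $w_i=1/n+O(1/\log t)$. Hence $\sum_i\varepsilon_iw_{i+1}=O(1/\log^2t)$, and
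$$\log G(t+1)-\log G(t)=\mu g(t)+O\Big(\frac1{t\log^2t}\Big).$$
The error is summable. For the sequences $r$, $\theta$ and $L$ attached to $\mu$, we obtain
$$r_i\sim C\,e^{\mu\tau},\qquad\theta_i\sim\frac\mu{\rho t},\qquad L\sim\frac\mu\rho\log t,\tag{12}$$
where $C$ depends on $i$ and $\mu$.

*Step 3: parts (2) and (3).* Step 1 and (12) give
$$Z_k\sim C\,e^{\rho_k\tau}(\log t)^{d_k}\tag{13}$$
when $\rho_k>0$. When $\rho_k=0$, (13) follows from Lemma 3, because $ta_i(t)$ has a positive finite limit. Summing over $k$ and using $\tau\asymp\log t$, we get
$$n(t+1)\sim Ce^{\rho\tau}(\log t)^d .$$
Substituting this into (13) proves (2). Comparison with Lemma 6 for $D=S$ also shows that $m=d$.

If $d\ge1$, the upper bound in (3) is (10). For the lower bound, take a path meeting $d+1$ classes of radius $\rho$, and an action $k$ in the second of them. Then $\rho_k=\rho$ and $d_k=d-1$. So $x_k^*=0$ and $x_k(t)\sim C_k/\log t$.

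*Step 4: part (4).* Let $d=0$, and use the notation of Lemma 6 with $D=S$. Then $W\to h$ and $r_i\asymp t$. The diagonal matrix $\Theta(t)$ with entry $\theta_i(t)$ on $S_i$ equals $(I+o(1))/t$. Fix $\delta$ as in the statement. By (2), $\widetilde W-W=O(t^{-\delta})$; in the exact process this difference is zero. With $Q=(N-I)W$, equation (9) reads
$$W(t+1)-W(t)=\Theta(t)Q(t)+O(t^{-1-\delta}).\tag{14}$$

By Lemma 2, the eigenvalue $1$ of $N$ is semisimple. So the eigenvalues of $N-I$ on its range have real part at most $-\beta$. Choose $\delta<\delta'<\beta$, and an inner product on this range with $\langle(N-I)v,v\rangle\le-\delta'\|v\|^2$. Multiplying (14) by $N-I$ gives
$$\|Q(t+1)\|\le\Big(1-\frac{\delta'-o(1)}t\Big)\|Q(t)\|+O(t^{-1-\delta}).$$
Thus $Q=O(t^{-\delta})$. Summing (14) from $t$ to infinity gives $W-h=O(t^{-\delta})$. The same holds for $\widetilde W$, and $x_i=\widetilde W_i/|\widetilde W_i|$. □

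## 7 Some Extensions

### 7.1 Rings with followers

Suppose that some of the players form disjoint rings, each a ring game by itself. Suppose that the others, called *followers*, can be ordered so that each follower's payoff depends only on that follower, the ring players and earlier followers.

**Theorem 4** *Consider a nonnegative game of this form and an admissible start. Assume either that (i) each follower is affected by at most one other player, or that (ii) every ring has $\rho>0$. Then every learning process converges almost surely to a PPE.*

**Proof:** By Theorem 1, it suffices to prove convergence.

(i) Call a player *ordered* if $Z_k/Z_l$ converges in $[0,\infty]$ for any two actions of that player with eventually positive weight. The strategy of an ordered player converges. Ring players are ordered by Theorem 3(2) if $\rho>0$, and by Lemma 3 and equation (3) if $\rho=0$.

Proceed through the followers in order, and take two such actions $k,l$ of a follower. If $Z_k$ or $Z_l$ is bounded, their ratio converges by monotonicity. Otherwise $Y_k,Y_l\to\infty$ by Lemma 1. The ratio $F_k(x(t))/F_l(x(t))$ is either constant or a quotient of two nonnegative combinations of the weights of one ordered player. It therefore converges in $[0,\infty]$. By Stolz–Cesàro and Lemma 1, so does $Z_k/Z_l$.

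(ii) Let $\mathcal H$ consist of the nonnegative sequences that are eventually zero or asymptotic to a finite product
$$Ct^{\alpha_0}(\log t)^{\alpha_1}(\log\log t)^{\alpha_2}\cdots,\qquad \alpha_p\in\mathbb R .$$
This class is closed under sums, products and division by a positive member. By the integral test, it is closed under partial summation. Its bounded members converge.

The weights of ring players lie in $\mathcal H$ by Theorem 3(2). Expected payoffs are polynomials with nonnegative coefficients in the opponents' weights. Inductively, $F_k(x(t))$ and $Y_k$ lie in $\mathcal H$ for each action $k$ of a follower. If $Y_k\to\infty$, then $Z_k\sim Y_k$. Otherwise $Z_k$ is bounded and nondecreasing. In both cases $x_k\in\mathcal H$, so $x_k$ converges. □

### 7.2 A three-person game without convergence

Convergence can fail when one player on a cycle is affected by two opponents. Let three players have actions in $\mathbb Z/4$. Players 2 and 3 each earn 1 for matching player 1. Player 1, playing $k$, earns 1 when the other two choose the same action and that action is $k$ or $k-1$. All other payoffs are 0.

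**Proposition** *This game has exactly one PPE. For Lebesgue-almost every start, the exact process does not converge.*

**Proof:** Write a profile as $(x,y,z)$. At a PPE we have $y=z=x$ and $\lambda x_k=x_k^2+x_{k-1}^2$, with $\lambda>0$. The vector $v=2x/\lambda$ satisfies $2v_k=v_k^2+v_{k-1}^2$. Thus $v_{k-1}^2=v_k(2-v_k)\le1$ and $\sum v_k=\sum v_k^2$, so each $v_k$ is 0 or 1. Since $v_k=1$ forces $v_{k-1}=1$, the uniform profile $p^*$ is the only PPE.

On the tangent space at $p^*$, the derivative of $F$ is
$$(\dot x,\dot y,\dot z)\mapsto\big(\tfrac12(I+\Sigma)(\dot y+\dot z),\ \dot x,\ \dot x\big),$$
where $\Sigma$ is the cyclic shift. Its eigenvalues are $0$ and the four numbers $\pm\sqrt{1\pm\mathrm i}$. Two of them have real part $\sqrt{(1+\sqrt2)/2}>1$. So $J=DF(p^*)-I$ is hyperbolic, with a two-dimensional unstable space $E^u$ and a stable space $E^s$.

We use the standard cone argument from stable manifold theory. Choose $b>0$ and Euclidean norms such that $\langle Jv,v\rangle\ge2b\|v\|^2$ on $E^u$ and $\langle Jv,v\rangle\le-2b\|v\|^2$ on $E^s$. One step of the process is
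$$H_t(p)=p+\gamma_t(F(p)-p),\qquad\gamma_t=1/(t+2).$$
Let $p,p'$ lie in a small convex neighbourhood $\mathcal O$ of $p^*$, and suppose that $v=p-p'$ satisfies $\|v^u\|\ge\|v^s\|$. Then
$$\hat v:=H_t(p)-H_t(p')=v+\gamma_t(Jv+e),\qquad\|e^u\|,\|e^s\|\le b\|v^u\| .$$
For all $t$ beyond some fixed $t_0$, it follows that $\|\hat v^u\|\ge(1+b\gamma_t)\|v^u\|$ and $\|\hat v^s\|\le\|v^u\|$.

Since $\sum\gamma_t=\infty$, two distinct points whose orbits stay in $\mathcal O$ from a time $T\ge t_0$ onward must satisfy $\|v^u\|<\|v^s\|$. The set of such points at time $T$ therefore lies in a Lipschitz graph over $E^s$, and has measure zero.

Each $H_t$ is an analytic self-map of the connected set of fully mixed profiles. Its Jacobian determinant is nonzero at $p^*$, by the list of eigenvalues, and hence is nonzero almost everywhere. So preimages of null sets are null. Taking the union over $T$, the starts that converge to $p^*$ form a null set. By Theorem 1, no other limit is possible. □

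## 8 Conclusion

Payoff-proportional learning converges from every admissible start in all nonnegative ring games, including all two-person nonnegative games, and it does so almost surely under sampling. When the graph of live actions contains a cycle, the class structure and class radii of the payoff matrices determine which actions survive and how fast the others disappear. With three players and general nonnegative payoffs, convergence can fail. We leave open the rate when the graph has no cycle, and whether Theorem 4 holds without either of its two alternative assumptions.

## Reference

[1] Peng, Binghui. "A new method of learning." Preprint (2017).

[2] Tang, Pingzhong, and Hanrui Zhang. "Unit-sphere games." arXiv:1509.05480 (2015).

[3] Gautier, Antoine, and Francesco Tudisco. "The contractivity of cone-preserving multilinear mappings." arXiv:1808.04180 (2018).

[4] Goeree, Jacob K., Charles A. Holt, and Thomas R. Palfrey. "Regular quantal response equilibrium." Experimental Economics 8 (2005).

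[5] Fudenberg, Drew, and David M. Kreps. "Learning mixed equilibria." Games and Economic Behavior 5 (1993).

[6] Hofbauer, Josef, and William H. Sandholm. "On the global convergence of stochastic fictitious play." Econometrica 70 (2002).

[7] Funai, Naoki. "Reinforcement learning with foregone payoff information in normal form games." Working paper (2019).

[8] Zhang, Li-Xin. "Convergence of randomized urn models with irreducible and reducible replacement policy." arXiv:2204.04810 (2022).

[9] Janson, Svante. "Almost sure and moment convergence for triangular Pólya urns." arXiv:2402.01299 (2024).

[10] Aletti, Giacomo, and Andrea Ghiglietti. "Interacting generalized Friedman's urn systems." arXiv:1601.01550 (2016).

[11] Berman, Abraham, and Robert J. Plemmons. Nonnegative Matrices in the Mathematical Sciences. Academic Press (1979).

[12] Rothblum, Uriel G. "Algebraic eigenspaces of nonnegative matrices." Linear Algebra and its Applications 12 (1975).

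[13] Pullman, Norman J. "A geometric approach to the theory of nonnegative matrices." Linear Algebra and its Applications 4 (1971).

[14] Blackwell, David. "Finite non-homogeneous chains." Annals of Mathematics 46 (1945).
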